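# Beyond penalised least squares under stretched exponential errors: minimax risk for every design and in the sparse setting

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fixed design regression with independent errors of density proportional to $e^{-|t|^r}$, $0<r<1$. For every design of full column rank and every quadratic loss, we determine the minimax risk up to a factor depending only on $r$. When $r<1/2$, the Gram matrix is replaced by the matrix that defines the $\ell_{1+2r}$ Lewis weights of the design. In particular, orthogonal nuisance parameters can increase the risk for one coefficient by a power of their number. For bounded incoherent designs and $r<1/2$, we prove that the minimax prediction risk over $s$-sparse vectors is of order $(s\log(ep/s)/n)^{2/(1+2r)}$, whereas least squares with any convex penalty has worst-case risk at least of order $s/n$.

## 1 Introduction

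Oracle inequalities for penalised least squares are now available well beyond Gaussian errors. Abdillahi-Ali, Azzaoui, Guillin, Le Mailloux and Matsui [1] study them under a weak Poincaré inequality, and control the compatibility factor of the Lasso through the maximal correlation $\kappa$ between columns. One of their two examples, in the well specified case, is
$$\mathbf Y=\mathbb X\beta+\xi,\qquad \xi_1,\dots,\xi_n\ \text{ i.i.d. with density }\ f(t)=d_re^{-|t|^r},\quad 0<r<1, \tag{1}$$
where $\mathbb X\in\mathbb R^{n\times p}$ is deterministic, with rows $x_i^T$. Because of its tails, this noise is treated there as harder than Gaussian noise. But $f$ also has a cusp at the origin, and its Fisher information is infinite for $r\le1/2$. We ask what accuracy is attainable in (1), and how it depends on the design.

Put $q=1+2r$ and suppose for now that $r<1/2$. For a single location parameter, the squared error rate $n^{-2/q}$ is classical [16, 8]. In regression, the $\rho$-estimators of Baraud, Birgé and Sart [2] attain such non-regular rates up to possible logarithmic factors, through bounds on a Hellinger loss. Lin, Martin and Yang [11] derive lower bounds and optimal designs for non-regular models from a Hellinger information. Finite-sample results without finite Fisher information are given in [7] for location, and in [6] for regression with unknown noise. We know of no earlier result that gives the minimax risk in (1) for an arbitrary design in growing dimension, even up to logarithms.

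Our main result is that the role of the information matrix is played by the unique solution of
$$M=\sum_{i=1}^n\big(x_i^TM^{-1}x_i\big)^{q/2-1}x_ix_i^T .$$
This is the equation of Lewis [10], known in Banach space theory and in row sampling [5]. One estimator has mean squared error matrix at most $CM^{-1}$, and no estimator improves on $M^{-1}$ by more than a constant factor in any direction (Theorem 3.1). There is no logarithmic loss, and no condition on $\mathbb X$ besides its rank. The answer can exceed the two-point Hellinger bound by the factor $p^{2/q-1}$.

We then turn to the sparse setting of [1]. For incoherent designs with bounded entries, we find the minimax rate $(s\log(ep/s)/n)^{2/q}$ (Theorem 4.1). When $p$ is polynomial in $n$, least squares misses this rate by a power of $n$, whatever the convex penalty.

## 2 Setting and preliminary results

From now on $r\in(0,1)$ is known and $q=1+2r$. Positive constants $c,C$, and those implicit in $\asymp$, depend only on $r$ unless stated otherwise. We write $|\cdot|_a$ for the $\ell_a$ norm, $\|u\|_n^2=|u|_2^2/n$, and $\preceq$ for the positive semidefinite order. The Fourier transform is $\mathcal F$, and $\varphi_a$ is the density of $\mathcal N(0,a^2)$. Estimators may be randomised, since averaging out the randomisation increases no quadratic risk. We fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$.

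### 2.1 Preliminary results on the noise

We need four propositions. The first quantifies a known mixture representation [20].

**Proposition 2.1.** *We have $f=\mathbb E\varphi_\sigma$ for a random variable $\sigma>0$ with $\mathbb P(\sigma<h)\asymp h^{1+r}$ for $0<h\le1$. Consequently $\mathcal Ff(\omega)\ge c(1+|\omega|)^{-1-r}$.*

*Proof.* Let $S$ be the positive $r/2$-stable variable with $\mathbb Ee^{-St^2/2}=e^{-|t|^r}$. It satisfies $\mathbb P(S>u)\sim cu^{-r/2}$ as $u\to\infty$. Then $f=\mathbb E\varphi_\sigma$, where
$$\mathbb P(\sigma<h)=d_r\sqrt{2\pi}\,\mathbb E[S^{-1/2};\,S>h^{-2}]\asymp h^{1+r}.$$
Finally, $\mathcal Ff(\omega)=\mathbb Ee^{-\sigma^2\omega^2/2}\ge e^{-1/2}\,\mathbb P(\sigma<(1+|\omega|)^{-1})$. □

The rows of a general design cannot be divided into comparable subsamples. We therefore split each observation into independent copies. Such a splitting is well known for Gaussian noise [9], and reductions between location models by deconvolution appear in [12].

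**Proposition 2.2.** *For every integer $m\ge1$ there is a random vector $W\in\mathbb R^m$, independent of $\xi_1$, such that $\xi_1+W_1,\dots,\xi_1+W_m$ are independent and distributed as $m^{1/r}\xi_1$. Hence one sample from (1) can be converted, without knowing $\beta$, into $m$ independent samples from (1) with parameter $m^{-1/r}\beta$.*

*Proof.* The function $e^{-t^r}$ is completely monotone on $(0,\infty)$, so $f$ is a mixture of Laplace densities. Thus $\mathcal Ff(\omega)=\Psi(\omega^2)$, where $\Psi(z)=\int\lambda^2(\lambda^2+z)^{-1}\Pi(d\lambda)$ and $\Pi$ is a probability measure on $(0,\infty)$. This is a Stieltjes function with $\Psi(0)=1$.

The reciprocal of a nonzero Stieltjes function is a Bernstein function, and a Bernstein function vanishing at $0$ is the Laplace exponent of a subordinator [18, Theorems 7.3 and 5.2]. Subordinating Brownian motion with the exponent $1/\Psi-1$ gives a convolution semigroup of probability measures $P_t$ with
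$$e^{-t}\mathcal FP_t=e^{-t/\mathcal Ff}.$$
Taking Fourier transforms shows that $f=\int_0^\infty e^{-u}P_u\,du$. Hence $e^{-t}P_t*f=\int_t^\infty e^{-u}P_u\,du\le f$, and this holds everywhere by continuity.

The required joint density is $H(z)\propto\prod_{j\le m}f(z_j)^{1/m}$. By Hölder's inequality, $e^{-t}\int H(z-u\mathbf 1)P_t(du)\le H(z)$. Therefore
$$H_t(z)=\frac{H(z)-e^{-t}\int H(z-u\mathbf 1)P_t(du)}{1-e^{-t}}$$
is a probability density. As $t\downarrow0$, its Fourier transform converges to the continuous function $\mathcal FH(\omega)/\mathcal Ff(\omega_1+\dots+\omega_m)$. By Lévy's continuity theorem, the limit is the characteristic function of a random vector $W$. Then $\xi_1\mathbf 1+W$ has density $H$. For the last assertion, add an independent copy of $W$ to each $Y_i\mathbf 1$ and divide by $m^{1/r}$. □

For $g\in C_c^\infty(\mathbb R)$, put $Dg=\mathcal F^{-1}(\mathcal Fg/\mathcal Ff)$. Then $\mathbb E\,Dg(t+\xi_1)=g(t)$ for all $t$. For $u>0$, define
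$$\iota(u)=\begin{cases}(u\wedge1)^{r-1/2},&r<1/2,\\ 1+\frac12\log_+(1/u),&r=1/2,\\ 1,&r>1/2.\end{cases}$$
One may read $\iota(h^2)$ as the information in one observation at resolution $h$, in the spirit of the smoothed Fisher information of [7]. In all three cases,
$$1\le\iota(bu)\le\iota(u)\le\sqrt b\;\iota(bu)\qquad(b\ge1). \tag{2}$$

**Proposition 2.3.**

1. *Fix $g\in C_c^\infty$ and let $g_h=hg(\cdot/h)$. For all $h>0$ and $t\in\mathbb R$,*
$$\sup|Dg_h|\le C_g(h+h^{-r}),\qquad \mathbb E\,Dg_h(t+\xi_1)^2\le C_g(h^2+h^{1-2r}).$$
2. *For every $h>0$ there are a function $\chi_h:\mathbb R\to[0,1]$, equal to $1$ on $[-h,h]$, and functions $A_h,B_h$ with the following property. For all $t$, the variables $A_h(t+\xi_1)$ and $B_h(t+\xi_1)$ have means $t\chi_h(t)$ and $h\chi_h(t)$, and variances at most $C/\iota(h^2)$.*

*Proof.* 1. We have $|\mathcal Fg_h(\omega)|\le C_gh^2(1+h|\omega|)^{-4}$. Proposition 2.1 and Fourier inversion give the first bound, which implies the second for $h\ge1$. For $h\le1$, use $f\le d_r$ and Plancherel's identity:
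$$\int (Dg_h)^2\le C_g\int \frac{h^4(1+|\omega|)^{2+2r}}{(1+h|\omega|)^{8}}\,d\omega\le C_gh^{1-2r}.$$

2. If $h>1$ or $r>1/2$, take $\chi_h=1$, $A_h(t)=t$ and $B_h=h$. Otherwise we obtain $A_h$ and $B_h$ by applying $D$ to $t\chi_h(t)$ and $h\chi_h(t)$. For $r<1/2$, take $\chi_h=\chi(\cdot/h)$ and use part 1.

For $r=1/2$, let $J=1+\lfloor\log_2(1/h)\rfloor\asymp\iota(h^2)$, $h_j=2^jh$ and $\chi_h=J^{-1}\sum_{0\le j<J}\chi(\cdot/h_j)$. Both functions then have Fourier transform bounded in modulus by
$$\frac CJ\sum_{0\le j<J}\frac{h_j^2}{(1+h_j|\omega|)^{4}}\le\frac{C}{J(1+|\omega|)^{2}(1+h|\omega|)^{2}}.$$
By Plancherel's identity, both variances are at most $CJ^{-2}\int(1+|\omega|)^{-1}(1+h|\omega|)^{-4}d\omega\le C/J$. □

The lower bound rests on a comparison with Gaussian observations of known random variance. Revealing $\sigma$ would give away too much, because $\mathbb P(\sigma<h)\asymp h^{1+r}$ and we need the exponent $1+2r$. Instead we transfer estimators by a signed kernel, built by the randomised telescoping of [17]. The use of a comparison of channels that tensorises is borrowed from information percolation [15].

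For $0<\tau\le1/2$ put $\tau_j=2^{-j}\tau$. Let $Q_t$ be the law of $(N,U,U')$, where
$$\mathbb P(N=j)=\pi_j:=(2^q-1)2^{-qj}\ \ (j\ge1),\qquad U=t+\tfrac12\tau Z,\qquad U'=t+\tfrac12\tau_NZ'.$$
Here $Z,Z'$ are standard normal, and $N,Z,Z'$ are independent.

**Proposition 2.4.** *There is $\tau=\tau(r)$ with the following property. Let $\psi:\mathbb R^n\to\mathbb R$ satisfy $\mathbb E\psi(\xi)^2<\infty$. Then there is a statistic $\psi^*$ such that, for all $\mu\in\mathbb R^n$ and $a\in\mathbb R$,*
$$\int(\psi^*-a)^2\,d(Q_{\mu_1}\otimes\dots\otimes Q_{\mu_n})\le\mathbb E\big(\psi(\mu+\xi)-a\big)^2 .$$

*Proof.* We begin with $n=1$. The constants $C$ below do not depend on $\tau$. Put $f_j=\mathbb E\varphi_{\sigma\vee\tau_j}$. Since $\mathbb P(\sigma<\tau_j)\varphi_{\tau_j}\le C\tau_j^rf$, we have $f_j\le Cf$ and $f_j\to f$ pointwise. With $a_j^2=(\sigma\vee\tau_j)^2-\tau_j^2/4$ and $b_j^2=15\tau_j^2/4$, define
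$$k_0=\mathbb E\varphi_{a_0},\qquad k_j=\mathbb E[\varphi_{a_j}-\varphi_{b_j};\ \sigma<2\tau_j]\quad(j\ge1).$$
Then $k_0*\varphi_{\tau/2}=f_0$ and $k_j*\varphi_{\tau_j/2}=f_j-f_{j-1}$. Set
$$\Lambda\psi(N,U,U')=(\psi*k_0)(U)+\pi_N^{-1}(\psi*k_N)(U').$$
We have $k_0\le2f_0\le Cf$, the other $k_j$ have Gaussian tails, and $f(\cdot-t)\le e^{|t|^r}f$. Hence these integrals converge absolutely. The operator $\Lambda$ commutes with translations, and $\Lambda1=1$. We bound its two terms under $Q_0$.

*First term.* By convexity of the Fisher information, $\int k_0'^2/k_0\le\mathbb Ea_0^{-2}\le\frac43\mathbb E(\sigma\vee\tau)^{-2}$. By Cauchy–Schwarz, $(\psi*k_0')^2\le(\psi^2*k_0)\int k_0'^2/k_0$. The Gaussian Poincaré inequality now gives
$$\operatorname{Var}\big((\psi*k_0)(U)\big)\le C\,\mathbb E\big[1\wedge(\tau/\sigma)^2\big]\int\psi^2f. \tag{3}$$

*Second term.* On $\{\sigma<2\tau_j\}$, both $a_j$ and $b_j$ lie in $[\tau_j/2,2\tau_j]$. Proposition 2.1 therefore gives, for $j\ge1$,
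$$|\mathcal Fk_j(\omega)|\le C\tau_j^{1+r}(\tau_j\omega)^2e^{-\tau_j^2\omega^2/8},\qquad \int|k_j|\le C\tau_j^{1+r},\qquad (|k_j|*\varphi_{\tau_j/2})(y)\le C\tau_j^re^{-y^2/(8\tau_j^2)}.$$
Write $\psi=\psi_1+\psi_2$ with $\psi_1=\psi\mathbf 1_{[-1,1]}$, and note that $\pi_j^{-1}\le C(\tau/\tau_j)^q$. The first estimate shows that $\sum_j\tau_j^{-2-2r}|\mathcal Fk_j|^2\le C$. Since $\varphi_{\tau_j/2}\le1/\tau_j$ and $q+1=2+2r$, Plancherel's identity yields
$$\sum_{j\ge1}\pi_j^{-1}\int(\psi_1*k_j)^2\varphi_{\tau_j/2}\le C\tau^q\sum_{j\ge1}\tau_j^{-2-2r}\int(\psi_1*k_j)^2\le C\tau^q\int\psi_1^2 .$$
The other two estimates and Cauchy–Schwarz yield
$$\sum_{j\ge1}\pi_j^{-1}\int(\psi_2*k_j)^2\varphi_{\tau_j/2}\le C\tau^q\int_{|y|>1}\psi(y)^2\sum_{j\ge1}e^{-y^2/(8\tau_j^2)}\,dy .$$
So the second term of $\Lambda\psi$ has second moment at most $C\tau^q\int\psi^2f$.

Together with (3), this gives $\operatorname{Var}(\Lambda\psi)\le\int\psi^2f$ once $\tau$ is small enough. By telescoping and dominated convergence, $\Lambda\psi$ has mean $\int\psi f$. Applying the variance bound to $\psi-\int\psi f$, we get $\int(\Lambda\psi)^2dQ_0\le\int\psi^2f$. By translation, $\Lambda$ is a contraction from $L^2(f(\cdot-t))$ to $L^2(Q_t)$ for every $t$.

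For general $n$, take $\psi^*=\Lambda^{\otimes n}\psi$. This is an absolutely convergent integral whose kernel does not depend on $\mu$. The operator $\Lambda^{\otimes n}$ fixes constants, and a tensor product of contractions between Hilbert spaces is a contraction. □

### 2.2 The information matrix and its main property

Suppose that $\mathbb X$ has rank $p$, and discard its zero rows. For positive definite $P$, put
$$\Phi(P)=\sum_i\iota(x_i^TP^{-1}x_i)\,x_ix_i^T.$$
By (2), for $b\ge1$,
$$P\preceq bP'\quad\Longrightarrow\quad\Phi(P)\preceq\sqrt b\,\Phi(P'). \tag{4}$$
Thus $\Phi$ is a contraction for the complete metric $\log\min\{b\ge1:P\preceq bP',\,P'\preceq bP\}$; this is the argument of Cohen and Peng [5]. We denote its unique fixed point by $M$. The next proposition identifies $M^{-1}$, up to a constant, as a lower bound for the average covariance of a randomly weighted Gaussian regression.

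**Proposition 2.5.** *Let $T_i$ be independent, with $\mathbb P(T_i>t)=t^{-q/2}$ for $t\ge1$. Let $G=(\sum_iT_ix_ix_i^T)^{-1}$. Then $\Sigma:=\mathbb EG\succeq cM^{-1}$.*

*Proof.* Since $0\prec G\preceq(\mathbb X^T\mathbb X)^{-1}$, the matrix $\Sigma$ is finite and positive definite.

*Step 1.* Fix $i$ and put $V=V(T)=x_i^TGx_i$. We show that
$$\mathbb E\,\iota(V)\le C\iota(\mathbb EV). \tag{5}$$
The function $V$ is nonincreasing in each weight and homogeneous of degree $-1$. The coordinatewise maximum of $m$ independent copies $T^{(j)}$ of $T$ is stochastically smaller than $m^{2/q}T$. Hence
$$\mathbb P(V\ge t)^m\ge\mathbb P\big(V(\max\nolimits_jT^{(j)})\ge t\big)\ge\mathbb P(V\ge m^{2/q}t).$$
If $v$ is a median of $V$, it follows that for all integers $m\ge1$,
$$\mathbb P(V\ge2m^{2/q}v)\le2^{-m},\qquad\mathbb P(V<m^{-2/q}v)\le1-2^{-1/m}\le1/m.$$
The first bound gives $\mathbb EV\le Cv$. The second gives $\mathbb E\sqrt{v/V}\le C$, because $q>1$. By (2), $\iota(V)\le\iota(\mathbb EV)(1+\sqrt{\mathbb EV/V})$, and (5) follows.

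*Step 2.* Fix $u\in\mathbb R^p$ and put $\zeta_i=T_ix_i^TGu$. Then
$$\sum_i\zeta_ix_i=u,\qquad\sum_i\zeta_i^2/T_i=u^TGu. \tag{6}$$
Let $G_i$ be $G$ with $T_i$ replaced by $1$, and let $V_i=x_i^TG_ix_i$. We have $x_i^TGx_i\le V_i\le1$. The Sherman–Morrison formula gives
$$\zeta_i=\theta_i\,x_i^TG_iu,\qquad\theta_i=\frac{T_i}{1+(T_i-1)V_i}\asymp T_i\wedge V_i^{-1}.$$
Let $\mathbb E_i$ denote integration in $T_i$ alone. By direct computation,
$$\mathbb E_i\theta_i\le C\iota(V_i),\qquad\mathbb E_i[\theta_i^2/T_i]\ge c\,\mathbb E_i[T_i;\,T_i\le2/V_i]\ge c\,\iota(V_i).$$
Hence $(\mathbb E_i|\zeta_i|)^2\le C\iota(V_i)\,\mathbb E_i[\zeta_i^2/T_i]$. Cauchy–Schwarz, the monotonicity of $\iota$ and (5) give
$$(\mathbb E|\zeta_i|)^2\le C\iota(x_i^T\Sigma x_i)\,\mathbb E[\zeta_i^2/T_i].$$

*Step 3.* By (6) and Cauchy–Schwarz, for every $z\in\mathbb R^p$,
$$(u^Tz)^2=\Big(\sum_i(\mathbb E\zeta_i)\,x_i^Tz\Big)^2\le C\,(u^T\Sigma u)\;z^T\Phi(\Sigma^{-1})z .$$
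Taking $u=\Sigma^{-1}z$ shows that $\Sigma^{-1}\preceq C\Phi(\Sigma^{-1})$. Let $b\ge1$ be the smallest number with $\Sigma^{-1}\preceq bM$. By (4), $\Sigma^{-1}\preceq C\sqrt b\,M$. So $b\le\max(1,C\sqrt b)$, and $b$ is bounded by a constant. □

## 3 Main result and minimax bounds

**Theorem 3.1.** *Let $0<r<1$ and let $\mathbb X$ have rank $p$. There is an estimator $\hat\beta$ in model (1) such that*
$$\mathbb E_\beta(\hat\beta-\beta)(\hat\beta-\beta)^T\preceq CM^{-1}\qquad\text{for all }\beta\in\mathbb R^p.$$
*Moreover, for every matrix $L$ with $p$ columns,*
$$c\operatorname{tr}(LM^{-1}L^T)\le\inf_{\psi}\sup_{\beta\in\mathbb R^p}\mathbb E_\beta|\psi(\mathbf Y)-L\beta|_2^2\le C\operatorname{tr}(LM^{-1}L^T).$$
*The constants depend only on $r$.*

*Proof.* **Lower bound.** Let $\psi$ have finite maximal risk, and apply Proposition 2.4 to each of its coordinates. We obtain an estimator, with no larger risk at any $\beta$, for the model $\bigotimes_iQ_{x_i^T\beta}$.

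Given the observed variables $N_i$, that model is a Gaussian regression in which row $i$ has total precision
$$\lambda_i=4\tau^{-2}(1+4^{N_i})\le C4^{N_i-1}.$$
Under the prior $\mathcal N(0,aI)$, its Bayes risk is $\mathbb E\operatorname{tr}[L(a^{-1}I+\sum_i\lambda_ix_ix_i^T)^{-1}L^T]$. Since $\mathbb P(4^{N_i-1}>t)\le t^{-q/2}$, the variable $4^{N_i-1}$ is stochastically smaller than $T_i$. Let $a\to\infty$ and apply Proposition 2.5.

**Upper bound.** It suffices to prove the first assertion. We change coordinates so that $M=I$. With $\iota_i=\iota(|x_i|_2^2)$, this means that $\sum_i\iota_ix_ix_i^T=I$.

Say that an estimator has *level* $b\ge1$ if its mean squared error matrix is $\preceq bI$ for all $\beta$. Ordinary least squares has some finite level $b_0$. We show that an estimator of level $b$ can be turned into one of level $C_0b^{2/3}$, where $C_0\ge1$ depends only on $r$. After $k$ repetitions the level is $C_0^3(b_0/C_0^3)^{(2/3)^k}$, which is eventually at most $2C_0^3$.

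By Proposition 2.2, we may work with three independent samples, at the cost of a factor $3^{2/r}$ in the level. Apply the given estimator to the first two, obtaining $\beta'$ and $\beta''$. Call the third sample $\mathbf Y$. We use $\beta''$ to locate the cusps, and we correct $\beta'$. The independence of the two pilots, an idea also used in double cross-fitting [13], is what avoids a loss in the dimension.

With $h_i=b^{2/3}|x_i|_2$ and the functions of Proposition 2.3, put
$$R_i=A_{h_i}(Y_i-x_i^T\beta'')+\frac{x_i^T(\beta''-\beta')}{h_i}\,B_{h_i}(Y_i-x_i^T\beta''),\qquad\hat\beta=\beta'+\sum_i\iota_iR_ix_i .$$
Given $(\beta',\beta'')$, the $R_i$ are independent, with means
$$\gamma_i\,x_i^T(\beta-\beta'),\qquad\text{where }\gamma_i=\chi_{h_i}\big(x_i^T(\beta-\beta'')\big).$$
Therefore
$$\hat\beta-\beta=\Gamma(\beta'-\beta)+\Delta,\qquad\Gamma=\sum_i(1-\gamma_i)\,\iota_ix_ix_i^T,$$
where $\Delta$ is conditionally centred, and so uncorrelated with the first term.

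We have $0\preceq\Gamma\preceq I$, and Chebyshev's inequality gives $\mathbb E(1-\gamma_i)\le b|x_i|_2^2/h_i^2=b^{-1/3}$. Since $\Gamma$ is independent of $\beta'$,
$$\mathbb E\big[\Gamma(\beta'-\beta)(\beta'-\beta)^T\Gamma\big]\preceq b\,\mathbb E\Gamma^2\preceq b\,\mathbb E\Gamma\preceq b^{2/3}I .$$
Next, $\mathbb E(x_i^T(\beta''-\beta'))^2\le4h_i^2$. By Proposition 2.3 and (2),
$$\mathbb E\operatorname{Var}(R_i\mid\beta',\beta'')\le C/\iota(h_i^2)\le Cb^{2/3}/\iota_i.$$
Hence $\mathbb E\Delta\Delta^T\preceq Cb^{2/3}\sum_i\iota_ix_ix_i^T=Cb^{2/3}I$. Adding the two bounds proves the claim. □

For $r>1/2$ we have $M=\mathbb X^T\mathbb X$, and least squares is optimal up to a constant. The following examples describe the non-regular range.

- **Prediction with an arbitrary design.** Let $r<1/2$. Since $M\succeq\mathbb X^T\mathbb X$, the numbers $w_i=(x_i^TM^{-1}x_i)^{q/2}$ lie in $(0,1]$. They satisfy $M=\sum_iw_i^{1-2/q}x_ix_i^T$ and $\sum_iw_i=p$, so they are the $\ell_q$ Lewis weights of $\mathbb X$. The theorem gives
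$$\inf_{\hat\beta}\sup_\beta\mathbb E_\beta\|\mathbb X(\hat\beta-\beta)\|_n^2\asymp\frac1n\sum_iw_i^{2/q}.$$
This lies between $(p/n)^{2/q}$ and $p/n$, the latter being the order of the least squares risk.

- **Orthogonal nuisance parameters.** Let $r<1/2$, and let $\mathbb X$ have entries $\pm1$ and orthogonal columns. Then $M=n(p/n)^{1-2/q}I$, so
$$\inf_{\hat\beta_1}\sup_\beta\mathbb E_\beta(\hat\beta_1-\beta_1)^2\asymp p^{2/q-1}\,n^{-2/q}.$$
If the other coefficients were known, the risk would be of order $n^{-2/q}$. Two-point bounds do not detect the difference. Indeed, the squared Hellinger distance for a bounded shift $t$ of $f$ is of order $|t|^q$ [8]. If the laws at $\beta$ and $\beta+u$ have Hellinger affinity bounded below, then $|\mathbb Xu|_q\le C$, and so $|u_1|\le|\mathbb Xu|_1/n\le Cn^{-1/q}$.

- **The critical exponent.** For $r=1/2$ and the same designs, $M\asymp n\log(en/p)\,I$. The minimax prediction risk is of order $p/(n\log(en/p))$.

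## 4 Application to sparse regression

We now allow $p>n$. Let $\mathcal C_s=\{\mathbb X\beta:|\operatorname{supp}(\beta)|\le s\}$, which is a closed cone.

### 4.1 A lower bound for every convex penalty

The following observation covers the Lasso and the group Lasso with any fixed tuning parameter. Its proof uses large signals, as in [3].

**Proposition 4.1.** *Let $F:\mathbb R^p\to[0,\infty)$ be convex, and suppose that for every $y$ a minimiser $\hat\beta(y)$ of $\|y-\mathbb X\beta\|_n^2+F(\beta)$ exists. If $\mathbb X$ has $s$ linearly independent columns, then*
$$\sup_{\mu\in\mathcal C_s}\mathbb E\|\mathbb X\hat\beta(\mu+\xi)-\mu\|_n^2\ge\operatorname{Var}(\xi_1)\,s/n .$$

*Proof.* The function $E(y)=\min_\beta\{\frac12|y-\mathbb X\beta|_2^2+\frac n2F(\beta)\}$ is convex. Its gradient is $y-\mathbb X\hat\beta(y)$, which is $1$-Lipschitz. Let $V\subset\mathcal C_s$ be the span of the $s$ columns, and $P_V$ the orthogonal projection on it. We may assume that the supremum is finite. Then $\nabla E$ is bounded on $V$, and hence at bounded distance from $V$.

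It follows that, as $t\to\infty$, the convex functions $v\mapsto E(y+tv)/t$ on $V$ converge pointwise to a finite convex function that does not depend on $y$. Choose a point $v$ at which the limit has a gradient $g$. Limit points of gradients are subgradients, so $P_V\nabla E(y+tv)\to g$ for every $y$. Thus $P_V(\mathbb X\hat\beta(tv+\xi)-tv)\to P_V\xi-g$. Fatou's lemma completes the proof. □

### 4.2 The minimax rate under a coherence condition

As in [1], we assume that $\|\mathbb Xe_j\|_n=1$ for all $j$, and we put $\kappa=\max_{j\ne k}|\langle\mathbb Xe_j,\mathbb Xe_k\rangle|/n$. We need two lemmas. The first combines Proposition 2.2 with the usual majority vote and a Lepski-type selection.

**Lemma 4.1.** *Suppose that an estimator satisfies $\mathbb P_\mu(\|\hat\mu-\mu\|_n>t)\le1/4$ for all $\mu\in\mathcal C_s$. Then some estimator has $\mathbb E_\mu\|\tilde\mu-\mu\|_n^2\le Ct^2$ for all $\mu\in\mathcal C_s$.*

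*Proof.* For each $m$, Proposition 2.2 and rescaling provide $m$ independent estimates. Each is within $m^{1/r}t$ of $\mu$ with probability at least $3/4$. Let $S_m$ be the set of points within $m^{1/r}t$ of more than half of them. Its diameter is at most $2m^{1/r}t$, and $\mathbb P(\mu\notin S_m)\le e^{-m/8}$ by Hoeffding's inequality.

Choose $\tilde\mu$ in $\bigcap_{k\ge m}S_k$, for the least $m$ such that this set is nonempty. Let $m_0$ be the least $m$ such that it contains $\mu$. Then $\|\tilde\mu-\mu\|_n\le2m_0^{1/r}t$, and $\mathbb P(m_0>m)\le Ce^{-m/8}$. □

**Lemma 4.2.** *Let $z=\theta+\varepsilon\in\mathbb R^n$, where the $\varepsilon_i$ are independent and centred, with $\mathbb E\varepsilon_i^2\le v$ and $|\varepsilon_i|\le b$. Let $\hat\theta$ be a point nearest to $z$ in a finite set $\mathcal A\subset[-R,R]^n$. Then*
$$\mathbb E\|\hat\theta-\theta\|_n^2\le C\min_{\theta'\in\mathcal A}\|\theta'-\theta\|_n^2+C(v+bR)\frac{\log(2|\mathcal A|)}n .$$

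*Proof.* Let $\theta'$ attain the minimum, and put $\Delta=\hat\theta-\theta'$. Then $|\Delta|_2^2\le2\langle\Delta,\theta-\theta'+\varepsilon\rangle$. By Bernstein's inequality and a union bound, $\langle\Delta,\varepsilon\rangle\le\sqrt{2vx}\,|\Delta|_2+2bRx$ with probability at least $1-|\mathcal A|e^{-x}$. Solve for $|\Delta|_2$ and integrate in $x$. □

**Theorem 4.1.** *Let $0<r<1/2$, $1\le s\le p/2$ and $s^2\log(ep/s)\le n$. Suppose that $\kappa s\le1/4$ and $\max_{i,j}|\mathbb X_{ij}|\le B$. Then*
$$\inf_{\hat\mu}\sup_{\mu\in\mathcal C_s}\mathbb E_\mu\|\hat\mu-\mu\|_n^2\asymp\Big(\frac{s\log(ep/s)}n\Big)^{\frac2{1+2r}},$$
*with constants depending only on $r$ and $B$.*

*Proof.* Put $\delta=s\log(ep/s)/n$, so that $s\delta\le1$. Denote the minimax risk by $\rho_*^2$. We have $|\,\|\mathbb Xu\|_n^2-|u|_2^2\,|\le\kappa|u|_1^2$ (compare [1, Lemma 4.1]). Hence every $2s$-sparse $u$ satisfies
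$$\tfrac12|u|_2^2\le\|\mathbb Xu\|_n^2\le\tfrac32|u|_2^2,\qquad|u|_1\le2\sqrt s\,\|\mathbb Xu\|_n. \tag{7}$$

**Lower bound.** The Kullback–Leibler divergence between $f(\cdot-t)$ and $f$ is at most $C|t|^q$. Indeed, the log-likelihood ratio is bounded in modulus by $|t|^r$, which settles the case $|t|\ge1$. For $|t|\le1$, the divergence is at most the second moment of that ratio, and hence at most $d_r\int(|y+t|^r-|y|^r)^2dy=C|t|^q$. The integral is finite because $r<1/2$.

The sparse Varshamov–Gilbert lemma (see [4]) gives a set $\Omega$ of vectors in $\{0,\pm1\}^p$ with $s$ nonzero entries, mutual Hamming distances at least $cs$, and $\log|\Omega|\ge cs\log(ep/s)$. Consider the parameters $0$ and $a\omega/\sqrt s$, for $\omega\in\Omega$. By (7), their means are $ca$-separated in $\|\cdot\|_n$. Since $q<2$, their divergences from the law at $0$ are at most $Cna^q$. Fano's inequality [19, Theorem 2.5], with $a^q=c\delta$ and $c$ small, gives $\rho_*^2\ge c\delta^{2/q}$.

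**Upper bound.** The estimator $\mathbf Y$ shows that $\rho_*\le C$. We may therefore assume that $\delta$ is smaller than a constant to be chosen.

*Step 1: decomposition into layers.* Suppose that we observe $\theta+\xi$, where $\theta=\mathbb Xu$, the vector $u$ is $2s$-sparse, and $\|\theta\|_n\le\rho$ for a known $\rho>0$. By (7), $|u|_1\le R_0:=2\sqrt s\rho$ and $|\theta|_\infty\le BR_0$. The vector $\theta$ may be concentrated on few rows, so we estimate its entries of different sizes separately.

Let $k_*$ be the least integer with $2^{k_*}\ge2B\sqrt s$. With $\rho_k=2^k\rho$, define
$$g_0(t)=t\chi(t/\rho),\qquad g_k(t)=t\big[\chi(t/\rho_k)-\chi(2t/\rho_k)\big]\quad(1\le k\le k_*).$$
These functions are $C$-Lipschitz and satisfy $|g_k|\le2\rho_k$. For $k\ge1$, $g_k$ vanishes on $[-\rho_k/2,\rho_k/2]$. Applying them coordinatewise, we have $\theta=\sum_{k\le k_*}g_k(\theta)$.

*Step 2: a net for each layer.* Fix $K\ge1$ and let $m_k=\lceil Ks2^{-(1-r)k}\rceil$. Since $2^k\le4B\sqrt s$, we have $m_k\le CKs2^{-(1-r)k}$. Let $\mathcal U_k$ be the set of averages of $m_k$ elements, repetitions allowed, of $\{0,\pm R_0e_1,\dots,\pm R_0e_p\}$. Then $|\mathcal U_k|\le\binom{2p+m_k}{m_k}$, and so
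$$n^{-1}\log(2|\mathcal U_k|)\le CK(k+1)2^{-(1-r)k}\delta. \tag{8}$$

We use Maurey's sampling argument [14]. Draw the $m_k$ elements independently, each with mean $u$, and call their average $u'$. Then $\mathbb E(x_i^T(u'-u))^4\le CR_0^4/m_k^2$ for every $i$. Hence there is $u'\in\mathcal U_k$ such that $\Delta=\mathbb X(u'-u)$ satisfies
$$n^{-1}|\Delta|_4^4\le C(s\rho^2/m_k)^2.$$
For $k\ge1$,
$$|g_k(\theta_i+\Delta_i)-g_k(\theta_i)|\le C|\Delta_i|\big(\mathbf 1\{|\theta_i|\ge\rho_k/4\}+\mathbf 1\{|\Delta_i|\ge\rho_k/4\}\big).$$
At most $16\cdot4^{-k}n$ indices satisfy $|\theta_i|\ge\rho_k/4$. We use Cauchy–Schwarz for the first indicator, and bound the second by $16\Delta_i^2/\rho_k^2$. This gives
$$\|g_k(\mathbb Xu')-g_k(\theta)\|_n^2\le C\rho^2\Big[\frac{s2^{-k}}{m_k}+\Big(\frac{s2^{-k}}{m_k}\Big)^2\Big]\le\frac{C\rho^22^{-rk}}K. \tag{9}$$
For $k=0$, the same bound follows from the Lipschitz property alone.

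*Step 3: estimation of the layers.* The vector with entries $Dg_k(\theta_i+\xi_i)$ has mean $g_k(\theta)$. Let $\hat\theta_k$ be a nearest point to it in $\{g_k(\mathbb Xu'):u'\in\mathcal U_k\}$. By Proposition 2.3, Lemma 4.2 applies with $v+bR\le C(\rho_k^{1-2r}+\rho_k^2)$. With (8) and (9), we get
$$\mathbb E\|\hat\theta_k-g_k(\theta)\|_n^2\le\frac{C\rho^22^{-rk}}K+CK(k+1)\,\delta\,\big(\rho^{1-2r}2^{-rk}+\rho^22^{(1+r)k}\big).$$
Since $r<1/2$,
$$\sum_{k\le k_*}\sqrt{k+1}\;2^{(1+r)k/2}\le C2^{3k_*/4}\le Cs^{3/8}\le C\delta^{-3/8}.$$
By Minkowski's inequality, $\hat\theta=\sum_k\hat\theta_k$ satisfies
$$\big(\mathbb E\|\hat\theta-\theta\|_n^2\big)^{1/2}\le C\,\Xi(\rho),\qquad\Xi(\rho):=\frac\rho{\sqrt K}+\sqrt K\big(\delta^{1/2}\rho^{1/2-r}+\delta^{1/8}\rho\big). \tag{10}$$

*Step 4: conclusion.* Use Proposition 2.2 to produce two independent samples with mean $\mu'=2^{-1/r}\mu\in\mathcal C_s$. To the first, apply an estimator with maximal risk at most $2\rho_*^2$, and project the result on $\mathcal C_s$. Projection at most doubles the error. The resulting pilot is thus within $\rho=8\rho_*$ of $\mu'$ with probability at least $7/8$.

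Subtract the pilot from the second sample, apply Steps 1–3, add the pilot back and multiply by $2^{1/r}$. By (10) and Markov's inequality, the error is at most $C\Xi(\rho_*)$ with probability at least $3/4$. Lemma 4.1 then gives
$$\rho_*\le C_1\Xi(\rho_*),$$
where $C_1\ge1$ does not depend on $K$. Take $K=16C_1^2$, and let $\delta$ be so small that $C_1\sqrt K\delta^{1/8}\le1/4$. The two terms that are linear in $\rho_*$ are absorbed in the left side. We are left with $\rho_*^{1/2+r}\le C\delta^{1/2}$, that is, $\rho_*^2\le C\delta^{2/q}$. □

A random sign matrix satisfies the assumptions with high probability when $s^2\log p\le cn$. The bound on the entries cannot simply be dropped. The design $\sqrt n\,I_n$ has $\kappa=0$, and Theorem 3.1, applied to $s$ of its columns, shows that its minimax risk is at least $cs/n$.

## Conclusion

For errors of density $d_re^{-|t|^r}$, a single matrix $M$ determines all quadratic minimax risks in the full rank model, up to constants that do not depend on the design. When $r<1/2$ it is the Lewis matrix of exponent $1+2r$. The cusp then makes well spread designs polynomially easier than under Gaussian noise, and the gain persists under sparsity, although least squares with a convex penalty cannot use it. Our estimators require the noise law to be known and the linear model to be correct. The sparse estimator also uses $s$ and an exhaustive search. We have not addressed adaptation, or whether the sparse rate is attainable in polynomial time.
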